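# On the Optimal Generalization Error of Discriminative Probabilistic Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization error of the empirical risk based on multiple importance sampling (MIS) that Wang, Lei, Ying and Yang (2025) proposed for self-supervised representation learning. Their analysis gives a leading term of order $\kappa e^{2/\tau}R\sqrt{Ld_L/n}$, plus an error from approximating the MIS weights that is left unbounded. Here $\tau$ is the temperature, $1/\kappa$ is a lower bound on the data density, and the encoders have depth $L$, norm $R$ and output dimension $d_L$. Under the same assumptions, we reduce the leading term to $\sqrt\kappa\,e^{1/\tau}R\sqrt{L/n}$, with no dependence on any dimension and no logarithm of $n$. For ReLU encoders of fixed depth at low temperature, we determine the worst-case error up to constant factors, through a lower bound that holds for every choice of weights. We also prove that their non-parametric weights attain the same upper bound in a well-specified model. The main tool is a self-normalized Rademacher inequality for exponentiated function classes that loses no logarithmic factor.

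## 1 Introduction

Contrastive pretraining learns a score $E_w(x,y)$ from paired data, such as images and captions. Discriminative probabilistic modeling (DPM) reads this score as an unnormalized log-density of $y$ given the anchor $x$. When $y$ ranges over a continuous domain, the normalizing integral has to be estimated from the training data. Wang et al. (2025) do so by multiple importance sampling. Each sample $y_j$ is weighted by the inverse of its *popularity* $q^{(j)}=\sum_i p(y_j\mid x_i)$, and the unknown vector $q$ is replaced by an approximation $\tilde q$.

Their main result (Theorem 1 there) compares the resulting empirical risk with the true risk. If $q^{(j)}\ge n/\kappa$ almost surely, then with probability $1-\delta$,

$$
|\hat{\mathcal L}(w;\tilde q)-\mathcal L(w)|\le O\Big(\frac1n+\sqrt{\frac{d_L}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}+\mathcal E_w(\tilde q,q)\Big),\tag{1}
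$$

where $\mathcal E_w(\tilde q,q)=\frac1n\sum_{i,j}|1/\tilde q^{(j)}-1/q^{(j)}|\,e^{(E_w(x_i,y_j)-1)/\tau}$. Tracing the constants through the proof gives a leading term of order $\kappa e^{2/\tau}R\sqrt{Ld_L/n}$.

How much of this is necessary, and how small can $\mathcal E_w$ be made? Wang et al. compute $\tilde q$ by a convex program and show on synthetic data that it reduces $\mathcal E_w$, but they prove no rate. We answer both questions. Below, $\omega\le2$ bounds the range of the scores, and $\omega=1$ for ReLU encoders. Our contributions are as follows.

- **A sharper upper bound (Theorem 1).** The leading term becomes
$$\tau\log\Big(1+\frac{R}{\tau}\sqrt{\frac{L\kappa e^{\omega/\tau}}{n}}\Big)\le R\sqrt{\frac{L\kappa e^{\omega/\tau}}{n}}.$$
This removes $d_L$ and replaces both $\kappa$ and the exponential factor by their square roots. A second form of the bound needs no lower bound on the popularities.

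- **A matching lower bound (Theorem 2).** For ReLU encoders of fixed depth, no choice of $\tilde q$ improves the joint dependence on $n$, $R$, $\kappa$ and $\tau$.

- **A rate for the weight error (Theorem 3).** The weights from the convex program satisfy the same bound as the true popularities, once the relative Monte Carlo error is below an absolute constant. The term $\mathcal E_w$ then disappears.

- **A bound for the global contrastive loss (Corollary 1).** The same rate holds with $\kappa=1$ for every data distribution, even though the negatives are reused from the positive pairs.

### 1.1 Related Work

**Generalization of Contrastive Losses:** Arora et al. (2019), Lei et al. (2023) and Hieu et al. (2025) study independent tuples with finitely many negatives. In that setting, Whiteley (2026) obtains bounds that stabilize as the number of negatives grows, for embeddings that are Lipschitz in a parameter. The closest successor of Wang et al. (2025) is Li et al. (2026). They prove a rate $O(m^{-1/2}+n^{-1/2})$ for the global contrastive loss (GCL) of Yuan et al. (2022), with $m$ negatives drawn independently of the $n$ pairs. Their analysis counts the parameters of spectrally bounded networks. To our knowledge, no earlier bound for the DPM risk or the GCL is both dimension-free and matched by a lower bound in the norm and the temperature.

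**Importance Sampling and Relative Deviations:** Chatterjee and Diaconis (2018) and Block and Shetty (2026) characterize the sample size needed to estimate one partition function. We need relative accuracy uniformly over a network class. Srebro et al. (2010) obtain relative bounds by passing from Rademacher complexity to fat-shattering dimension and then to sup-norm covers, at the cost of powers of $\log n$; see also Foster and Rakhlin (2019). We start from the same route and use the structure of the exponential to avoid this loss.

**Estimating the Weights:** The fixed-point equation for $\tilde q$ is a matrix scaling problem (Sinkhorn, 1964). It is also the estimating equation for biased sampling and reverse logistic regression (Vardi, 1985; Geyer, 1994). Rates of order $n^{-1/2}$ for empirical Sinkhorn potentials are known (Rigollet and Stromme, 2022; Belomestny, 2026). What Theorem 3 adds is that estimating the weights from the paired sample costs no further power of $\kappa$ or $e^{1/\tau}$.

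## 2 Preliminaries

**Notations:** The letters $C,c$ denote positive absolute constants, which may change between occurrences. The $\epsilon_j$ are independent uniform signs, and $t_+=\max\{t,0\}$. Functions act on vectors coordinatewise. The network classes are continuous in their parameters, so suprema can be taken over countable dense subsets.

**The Model and Its MIS Risk:** Let $\mu$ be a finite nonzero reference measure on $\mathcal Y$, such as Lebesgue measure. Rescaling $\mu$, together with all densities and weights, shifts the true and empirical risks equally. We therefore take $\mu(\mathcal Y)=1$. Define

$$
g_w(x)=\int e^{E_w(x,y)/\tau}d\mu(y),\qquad p_w(y\mid x)=\frac{e^{E_w(x,y)/\tau}}{g_w(x)},\qquad \mathcal L(w)=-\tau\,\mathbb E\log p_w(y\mid x).
$$

The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with conditional density $p(y\mid x)$ relative to $\mu$. Put $q(y)=\sum_ip(y\mid x_i)$ and $q^{(j)}=q(y_j)$. For $\tilde q\in(0,\infty)^n$, the empirical risk is

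$$
\hat{\mathcal L}(w;\tilde q)=\frac1n\sum_{i=1}^n\Big[-E_w(x_i,y_i)+\tau\log\sum_{j=1}^n\frac{e^{E_w(x_i,y_j)/\tau}}{\tilde q^{(j)}}\Big].
$$

For $\tilde q=q$, the inner sum is the balance heuristic estimator of $g_w(x_i)$ (Veach and Guibas, 1995). Its unbiasedness, which (1) also uses, requires that almost surely $q>0$ holds $\mu$-a.e. We assume this whenever $q$ appears.

## 3 Optimal Rates for DPM over a Continuous Domain

### 3.1 Finite-Sample Generalization Analysis

We work under the assumptions of (1).

**Assumption 1.** The inputs satisfy $\|x\|_2\le c_1$ and $\|y\|_2\le c_2$. The score is $E_w(x,y)=E_1(x)^\top E_2(y)$, where
$$E_r(z)=\sigma(W_{r,L}\sigma(\cdots\sigma(W_{r,1}z)))\in\mathbb R^{d_L},\qquad \|W_{r,l}\|_F\le B_l.$$
The activation $\sigma$ is $1$-Lipschitz and positive-homogeneous. For all $w\in\mathcal W$, both encoders have Euclidean norm at most $1$ on their domains.

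**Assumption 2.** $p(y\mid x)\ge1/\kappa$ for all $x,y$.

Up to null sets, Assumption 2 is the condition that $q^{(j)}\ge n/\kappa$ almost surely. Indeed, that condition gives $\int_{\{q<n/\kappa\}}q\,d\mu=0$, so $q\ge n/\kappa$ a.e. For fixed $y$, the value $q(y)$ is a sum of $n$ i.i.d. terms, so each term must be at least $1/\kappa$ almost surely.

Let $R=\max\{1,c_1\prod_lB_l,c_2\prod_lB_l\}$. Let $\omega$ bound $|E_w(x,y)-E_w(x,y')|$ for all $w,x,y,y'$. One can always take $\omega=2$, and $\omega=1$ for ReLU. For $\delta\in(0,1)$ set

$$
\ell=\log\frac8\delta,\qquad \lambda=\frac{R\sqrt L}{\tau}+\sqrt\ell,\qquad \Lambda=\min\{\sqrt{d_L},\ \log^{3/2}(eR)\},
$$

$$
\chi_n=\lambda\sqrt{\frac{\kappa e^{\omega/\tau}}n},\qquad \beta_n=\frac{(1+1/\tau)\Lambda R\sqrt L+\sqrt\ell}{\sqrt n}.
$$

The quantity $\chi_n$ governs the relative Monte Carlo error. The sampling error $\beta_n$ contains neither $\kappa$ nor an exponential factor. We measure the effect of approximate weights by

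$$
\mathcal D_w(\tilde q)=|\hat{\mathcal L}(w;\tilde q)-\hat{\mathcal L}(w;q)|\le\tau\max_j|\log(\tilde q^{(j)}/q^{(j)})|.\tag{2}
$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Suppose that Assumption 2 holds and $n\ge8\kappa\ell$. With probability at least $1-\delta$, for all $w\in\mathcal W$ and all $\tilde q$,*

$$
|\hat{\mathcal L}(w;\tilde q)-\mathcal L(w)|\le C\tau\log(1+\chi_n)+C\beta_n+\mathcal D_w(\tilde q).\tag{3}
$$

*(ii) Without Assumption 2, and for every $n$, the same statement holds with $\tau\log(1+\chi_n)$ replaced by*

$$
\tau\lambda\sqrt{\frac{V_w}n}+\Big(\omega+\tau\big(\log\tfrac1s\big)_+\Big)\frac{\lambda^2V_w}{n}.
$$

*Here $s=\sum_j1/q^{(j)}$, $V_w=\sum_iv_i(w)$, and*

$$
v_i(w)=\sum_j\Big(\frac{p_w(y_j\mid x_i)}{q^{(j)}}\Big)^2+\int\frac{p_w(y\mid x_i)^2}{q(y)}\,d\mu(y).
$$

**Remark 1.** The event in (i) includes $s\in[1/2,2]$. Since $|\log a-\log b|\le|a-b|/\min\{a,b\}$, on this event
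$$\mathcal D_w(\tilde q)\le\tau e^{2/\tau}\max\{2,\|\tilde q\|_\infty/n\}\,\mathcal E_w(\tilde q,q).$$
Up to a factor $2$, this is the coefficient of $\mathcal E_w$ hidden in (1). Hence (3) implies (1).

**Remark 2.** Consider the likelihood ratio of $p_w(\cdot\mid x_i)$ to the mixture $q/n$. Then $V_w$ is the sum of its empirical and population second moments, averaged over the anchors. Thus (ii) pays an exponential factor only at those $w$ whose importance weights are actually that uneven.

The GCL uses $\tilde q=n\mathbf 1$. Its population counterpart is $\mathcal L$ with $\mu$ equal to the marginal law of $y$ (Wang and Isola, 2020; Li et al., 2026).

**Corollary 1.** *Let Assumption 1 hold, let the law of $(x,y)$ be arbitrary, and let $\mu$ be the law of $y$. For every $n$, with probability at least $1-\delta$,*
$$
\sup_w|\hat{\mathcal L}(w;n\mathbf 1)-\mathcal L(w)|\le C\tau\log\big(1+\lambda\sqrt{e^{\omega/\tau}/n}\big)+C\beta_n.
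$$

### 3.2 A Lower Bound for Every Choice of Weights

Well-chosen weights could in principle outperform the true popularities. In the worst case they cannot.

**Theorem 2.** *Let $\sigma$ be the ReLU, and let $n,L,d_L\ge1$, $R\ge2$, $\kappa\ge1$ and $0<\tau\le1/4$. There is an instance satisfying Assumptions 1 and 2, with $\mu$ the normalized Lebesgue measure on a finite union of balls, such that with probability at least $3/4$,*

$$
\inf_{\tilde q}\sup_{w\in\mathcal W}|\hat{\mathcal L}(w;\tilde q)-\mathcal L(w)|\ge c\min\Big\{1,\ \tau\log\Big(1+\frac R\tau\sqrt{\frac{\kappa e^{1/\tau}}n}\Big)\Big\}.\tag{4}
$$

*If $\kappa\le e^{1/\tau}/2$, then $p=p_{w_*}$ for some $w_*\in\mathcal W$. If $\kappa=1$, then $\mu$ is the law of $y$.*

**Remark 3.** Consider ReLU encoders with fixed $L$ and $\delta$, and let $R\ge2$, $\tau\le1/4$ and $n\ge8\kappa\ell$. Suppose that $\Lambda\le M:=e^{1/(4\tau)}$. This holds, for example, when $\tau\le0.07$ and $d_L\le1024$. Then **the right side of (4) is the optimal worst-case error up to constant factors**.

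To see this, note that $\beta_n\le C\chi_n/M$. If $\chi_n\le M$, concavity gives $\chi_n/M\le4\tau\log(1+\chi_n)$, so (3) with $\tilde q=q$ matches (4). If $\chi_n>M$, then (4) is of constant order, while the error with $\tilde q=q$ is at most $3+\tau|\log s|\le4$.

### 3.3 Guarantees for the Non-parametric Popularities

Given a score $E'$, the convex program of Wang et al. (2025, Theorem 2) returns a positive solution of

$$
\bar q^{(j)}=\sum_{i=1}^n\frac{e^{E'(x_i,y_j)/\tau}}{\sum_{l=1}^ne^{E'(x_i,y_l)/\tau}/\bar q^{(l)}},\qquad j=1,\dots,n.\tag{5}
$$

The solution is unique up to scale, and we normalize it by $\sum_j1/\bar q^{(j)}=1$. Any other scale shifts $\hat{\mathcal L}$ by a constant independent of $w$. Their theorem takes $E'$ to be the true score, which is the case $\xi=0$ below.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that $p=p_{w_*}$ with $w_*\in\mathcal W$. With probability at least $1-\delta$, the following holds simultaneously for all scores $E'$. Put $\xi=\max_{i,j}|E'(x_i,y_j)-E_{w_*}(x_i,y_j)|$. If $\chi_n+\kappa\xi/\tau\le c$, then*

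$$
\max_j\Big|\log\frac{\bar q^{(j)}}{q^{(j)}}\Big|\le C\Big(\chi_n+\frac{\kappa\xi}\tau\Big)
$$

*and*

$$
\sup_w|\hat{\mathcal L}(w;\bar q)-\mathcal L(w)|\le C\Big((R\sqrt L+\tau\sqrt\ell)\sqrt{\frac{\kappa e^{\omega/\tau}}n}+\beta_n+\kappa\xi\Big).
$$

**Remark 4.** For $\xi=0$, this is (3) without the term $\mathcal D_w$. In the regime of Remark 3, with $\kappa\le e^{1/\tau}/2$ and $\chi_n\le c$, the weights (5) are therefore optimal up to constant factors.

## 4 Conclusion

We determined how the worst-case generalization error of DPM depends on the sample size, the network norm, the density floor and the temperature. We also showed that the non-parametric popularities attain this error. The exponential dependence on $1/\tau$ is unavoidable under Assumptions 1 and 2, so useful guarantees at very low temperature must rely on further information, such as $V_w$.

Two questions remain open. Our lower bound does not decide whether the factor $\sqrt L$, or the factor $(1+1/\tau)\Lambda$ in $\beta_n$, is needed. Also, Theorem 3 requires a score close to the true one, and we have not shown that the alternating NUCLR algorithm of Wang et al. finds such a score.

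## References

- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.
- A. Block, A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.
- D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- C. Geyer. Estimating normalizing constants and reweighting mixtures. Technical report, University of Minnesota, 1994.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
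- N. M. Hieu, A. Ledent, Y. Lei, C. Y. Ku. Generalization analysis for deep contrastive representation learning. AAAI, 2025.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Lei, T. Yang, Y. Ying, D.-X. Zhou. Generalization analysis for contrastive representation learning. ICML, 2023.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. ICML, 2026. arXiv:2605.02116.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. Invent. Math., 2003.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab., 1987.
- D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. Ann. Probab., 2003.
- P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.
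- M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. Ann. of Math., 2006.
- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist., 1964.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- Y. Vardi. Empirical distributions in selection bias models. Ann. Statist., 1985.
- E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.
- B. Wang, Y. Lei, Y. Ying, T. Yang. On discriminative probabilistic modeling for self-supervised representation learning. ICLR, 2025. arXiv:2410.09156.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
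- Z. Yuan et al. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. ICML, 2022.

## A Proof of Theorem 1 and Corollary 1

The proof has three parts.

- Section A.1 proves the self-normalized inequality for exponentiated classes.
- Section A.2 splits the error into two terms, which are bounded in Sections A.3 and A.4.
- Section A.5 supplies the Rademacher complexity estimates. It uses only Section A.1.

### A.1 Lemmas

For a class $\mathcal F$ of real functions, let $\Gamma(\mathcal F)$ be the least $\Gamma$ such that

$$
\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^m\epsilon_ja_jf(z_j)\le\Gamma\|a\|_2\qquad\text{for all }m,\ z_1,\dots,z_m,\ a\in\mathbb R^m.
$$

A subset of $\mathbb R^m$ is regarded as a class of functions on $\{1,\dots,m\}$. We use three standard facts.

**(F1)** The quantity $\Gamma$ is monotone under inclusion and subadditive under sums of classes. It is unchanged by a sign change or by adding a fixed function. A class of constants in an interval of length $2b$ has $\Gamma\le b$. Taking $m=1$ shows that $|f(z)-f'(z)|\le2\Gamma(\mathcal F)$ for $f,f'\in\mathcal F$.

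**(F2)** If $\psi_j$ is $a_j$-Lipschitz for each $j$, then $\mathbb E\sup_f\sum_j\epsilon_j\psi_j(f(z_j))\le\Gamma(\mathcal F)\|a\|_2$. This is the contraction inequality (Ledoux and Talagrand, 1991).

**(F3)** Let $T$ lie in the centered Euclidean ball of radius $r$, and let $Z_T=\sup_{t\in T}\langle\epsilon,t\rangle$. Then $\Pr(Z_T>\mathbb EZ_T+u)\le e^{-u^2/(8r^2)}$ for $u>0$ (Boucheron et al., 2013, Theorem 6.10). Integrating gives $\mathbb E(Z_T)_+^2\le C((\mathbb EZ_T)^2+r^2)$. If $T=T_1\cup\dots\cup T_N$, a union bound gives
$$\mathbb EZ_T\le\max_k\mathbb EZ_{T_k}+Cr\sqrt{\log N}.$$

Points $z_1,\dots,z_d$ are *$t$-shattered* if there are levels $s_j$ such that, for every sign vector $\epsilon$, some $f$ satisfies $\epsilon_j(f(z_j)-s_j)\ge t/2$ for all $j$. This forces $dt/2\le\Gamma(\mathcal F)\sqrt d$, so

$$
d\le4\Gamma(\mathcal F)^2/t^2.\tag{6}
$$

**Lemma 1** (Rudelson and Vershynin, 2006, Theorem 4.4, in the form stated by Foster and Rakhlin, 2019). *Let $\mathcal F\subset[-1,1]^m$ and $t\in(0,1)$. Let $d$ be the largest size of a $ct$-shattered set. Then $\mathcal F$ has a sup-norm $t$-cover whose log-cardinality is at most $Cd\log\frac{em}{dt}\,\log^{1/2}\frac{em}d$.*

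The next lemma removes $m$ by random selection of coordinates, as in Mendelson and Vershynin (2003).

**Lemma 2.** *Let $\mathcal F$ take values in $[-b,b]$, with $\Gamma(\mathcal F)\le\Gamma$. Let $\pi$ be a probability measure, $0<\gamma\le b$ and $0<\eta\le1/2$. There is a partition of $\mathcal F$ into $N$ cells, with*
$$\log N\le C(\Gamma/\gamma)^2\log^{3/2}\frac b{\gamma\eta},$$
*such that $\pi(|f-f'|>\gamma)\le\eta$ whenever $f,f'$ lie in the same cell.*

*Proof.* Consider $N\ge2$ functions such that every pair satisfies $\pi(|f-f'|>\gamma/2)>\eta/2$. Draw $m=\lceil4\eta^{-1}\log N\rceil$ points from $\pi$. Since $\binom N2e^{-m\eta/2}<1$, some draw separates every pair by more than $\gamma/2$ in sup norm.

Apply Lemma 1 to $\mathcal F/b$ on these points, with $t=\gamma/(4b)$. By (6), $d\le v:=C(\Gamma/\gamma)^2$. Either $\log N\le v$, or $v<\log N\le m$. In the second case, note that $d\mapsto d\log^{3/2}(e^2m/(dt))$ increases on $(0,m]$. Hence $u=v^{-1}\log N$ satisfies $u\le C\log^{3/2}(Cub/(\gamma\eta))$, which implies $u\le C\log^{3/2}(b/(\gamma\eta))$.

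So every such family obeys the stated bound. Take a maximal one, and assign each $f$ to a member $f_0$ with $\pi(|f-f_0|>\gamma/2)\le\eta/2$. ∎

The following lemma is the main tool. Its last step resembles the adaptive truncation used in chaining with brackets (Ossiander, 1987).

**Lemma 3.** *If $\Phi\subset\mathbb R^m$ and $\Gamma\ge\max\{1,\Gamma(\Phi)\}$, then*

$$
\mathbb E\sup_{\phi\in\Phi}\frac{\sum_j\epsilon_je^{\phi_j}}{\|e^\phi\|_2}\le C\Gamma.
$$

*Proof.* By (F1), $\log\|e^\phi\|_2$ ranges over an interval of length at most $2\Gamma$. After subtracting it from $\phi$ and doubling $\Gamma$, we may assume that each $\pi_\phi=e^{2\phi}$ is a probability vector. Call $A\subset\Phi$ *$(\gamma,\eta)$-tight* if
$$\pi_\phi(|\phi-\phi'|>\gamma)\le\eta\qquad\text{for all }\phi,\phi'\in A.$$
Subsets of tight sets are tight, and $\Phi$ is $(2\Gamma,0)$-tight.

*Step 1: refinement.* Let $A$ be $(D,\eta)$-tight with $D\ge1$, and let $0<\gamma\le D$. We claim that $A$ splits into $N$ cells that are $(\gamma,\eta+e^{-D})$-tight, where

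$$
\log N\le C(\Gamma/\gamma)^2\big(D+\log(D/\gamma)\big)^{3/2}.\tag{7}
$$

Fix $\phi^0\in A$, and let $f_\phi$ be $\phi-\phi^0$ clipped to $[-3D,3D]$. By (F1) and (F2), this class has complexity at most $\Gamma$. Apply Lemma 2 to it with measure $\pi_{\phi^0}$, scale $\gamma$ and exceptional mass $e^{-3D}$. This gives (7).

Let $\phi,\phi'$ share a cell. The coordinates with $|\phi_j-\phi^0_j|>D$ have $\pi_\phi$-mass at most $\eta$. At every other coordinate, $\pi_\phi\le e^{2D}\pi_{\phi^0}$, and $|\phi-\phi'|>\gamma$ implies $|f_\phi-f_{\phi'}|>\gamma$. These coordinates therefore contribute at most $e^{2D}e^{-3D}$. This proves the claim.

*Step 2: coarse scales.* For each $D\in\{1,2,4,\dots\}$, there is a partition into $(D,e^{-D})$-tight cells with log-cardinality at most $C\Gamma^2$.

For $D\ge2\Gamma$, one cell suffices. Going downward, Step 1 splits a $(2D,e^{-2D})$-tight cell into $(D,2e^{-2D})$-tight cells, and $2e^{-2D}\le e^{-D}$. By (7), this adds at most $C\Gamma^2D^{-1/2}$ to the log-cardinality. These costs sum to $C\Gamma^2$ over dyadic $D$.

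*Step 3: fine scales.* For $k\ge1$, take the dyadic $D\in[2k,4k)$. Refine the partition from Step 2 by Step 1 with $\gamma=k^{-2}$. Passing to successive common refinements gives nested partitions $\mathcal P_k$ with
$$\log|\mathcal P_k|\le C\Gamma^2k^7,$$
whose cells are $(k^{-2},2e^{-2k})$-tight. Choose a representative in each cell, and let $\phi^k$ be the representative of the cell of $\mathcal P_k$ containing $\phi$.

*Step 4: telescoping.* Put $t_k=\sum_{l\ge k}l^{-2}\le2$, and define
$$U^0=0,\qquad U^k=\max_{1\le l\le k}e^{\phi^l+t_l},\qquad d^k(\phi)=\min\{e^\phi,U^k\}-\min\{e^\phi,U^{k-1}\}.$$
By (F1), all entries of all the $\pi_\phi$ exceed some fixed positive number. For large $k$, tightness therefore gives $\|\phi-\phi^k\|_\infty\le k^{-2}$, and so $U^k\ge e^\phi$. Hence $e^\phi=\sum_kd^k(\phi)$, a finite sum.

Let $J_k=\{j:U^k_j>U^{k-1}_j\}$ and $a^k=U^k\mathbf 1_{J_k}$. For $k\ge2$, on $J_k$ we have $U^k=e^{\phi^k+t_k}$ and
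$$\phi^k-\phi^{k-1}>t_{k-1}-t_k=(k-1)^{-2}.$$
The two representatives share a cell of $\mathcal P_{k-1}$, so
$$\|a^k\|_2^2\le e^4\pi_{\phi^k}(J_k)\le Ce^{-2k}.$$
The final bound also holds for $k=1$.

On a fixed cell of $\mathcal P_k$, both $U^k$ and $U^{k-1}$ are fixed. There $d^k_j(\phi)$ is an $a^k_j$-Lipschitz function of $\phi_j$, with values in $[0,a^k_j]$. Using (F2) within cells and (F3) across cells,
$$\mathbb E\sup_\phi\langle\epsilon,d^k(\phi)\rangle\le Ce^{-k}\big(\Gamma+\Gamma k^{7/2}\big).$$
Summing over $k$ proves the lemma. ∎

We pass to deviations by ghost-sample symmetrization; compare Panchenko (2003).

**Lemma 4.** *Let $y_1,\dots,y_n$ be independent. Let $\mathcal H$ be a class of positive functions, and let $\Gamma\ge\max\{1,\Gamma(\log\mathcal H)\}$. Put $S_h=\sum_jh(y_j)$ and $Q_h=\sum_jh(y_j)^2$. With probability at least $1-\delta$, every $h\in\mathcal H$ with $\mathbb EQ_h<\infty$ satisfies*

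$$
|S_h-\mathbb ES_h|\le C\big(\Gamma+\sqrt{\log(1/\delta)}\big)\sqrt{Q_h+\mathbb EQ_h}.
$$

*Proof.* Let primes refer to an independent copy of the sample. For fixed $h$, the Chebyshev and Markov inequalities show that, with probability at least $1/2$, both $|S'_h-\mathbb ES_h|\le2\sqrt{\mathbb EQ_h}$ and $Q'_h\le4\mathbb EQ_h$. Consequently,

$$
\Pr\big(\exists h:|S_h-\mathbb ES_h|>(2t+2)\sqrt{Q_h+\mathbb EQ_h}\big)\le2\Pr\big(\exists h:|S_h-S_h'|>t\sqrt{Q_h+Q_h'}\big).
$$

Swapping $y_j$ and $y'_j$ preserves the joint law and the value $Q_h+Q_h'$. On the right we may thus replace $S_h-S_h'$ by $\sum_j\epsilon_j(h(y_j)-h(y'_j))$. The event then implies that $\sup_h|\sum_j\epsilon_jh(y_j)|/\sqrt{Q_h}>t/2$, or that the same holds for the copy.

Conditionally on the samples, Lemma 3 and (F3) bound the right side by $8\exp(-(t/2-C\Gamma)^2/8)$ for $t\ge2C\Gamma$. Choose $t$ to make this equal to $\delta$. ∎

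### A.2 Error Decomposition

Let $F_w(x,y)=-\tau\log p_w(y\mid x)$ and $\rho_i(w)=\sum_jp_w(y_j\mid x_i)/q^{(j)}$. Then

$$
\hat{\mathcal L}(w;q)-\mathcal L(w)=\underbrace{\frac1n\sum_iF_w(x_i,y_i)-\mathbb EF_w}_{\mathrm I}+\underbrace{\frac\tau n\sum_i\log\rho_i(w)}_{\mathrm{II}}.
$$

Replacing $q$ by $\tilde q$ changes the left side by at most $\mathcal D_w(\tilde q)$. It remains to bound I and II uniformly in $w$.

### A.3 Bounding Term I

We have $F_w=-E_w+\tau\log g_w$ and $|F_w|\le2$. Use Lemma 6, and then Lemma 7 with $\phi=E_w/\tau$ and $b=1+1/\tau$. They give
$$\mathbb E_\epsilon\sup_w\sum_i\epsilon_iF_w(x_i,y_i)\le C(1+1/\tau)\Lambda R\sqrt{Ln}.$$
Symmetrization and McDiarmid's inequality, applied to each sign of I, yield $\sup_w|\mathrm I|\le C\beta_n$ with probability at least $1-\delta/4$.

### A.4 Bounding Term II

Condition on the anchors. The $y_j$ are then independent, and $q$ is a fixed function. Consider the class
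$$\mathcal H=\{p_w(\cdot\mid x)/q(\cdot):w\in\mathcal W,\ x\in\mathcal X\}.$$
Every $h\in\mathcal H$ has $\mathbb ES_h=\int hq\,d\mu=1$ and $\mathbb EQ_h=\int h^2q\,d\mu$. Moreover,
$$\log h=E_w(x,\cdot)/\tau-\log g_w(x)-\log q,\qquad |\log g_w(x)|\le1/\tau.$$
Lemma 5 and (F1) give $\Gamma(\log\mathcal H)\le4R\sqrt L/\tau$. By Lemma 4, with probability at least $1-\delta/4$,

$$
|\rho_i(w)-1|\le C\lambda\sqrt{v_i(w)}\qquad\text{for all }i\text{ and }w.\tag{8}
$$

**Part (i).** The variable $ns/\kappa$ is a sum of independent $[0,1]$-valued variables, with total mean $n/\kappa$. Chernoff's bounds give
$$\Pr(s\notin[1/2,2])\le2e^{-n/(8\kappa)}\le\delta/4.$$
Assume $s\in[1/2,2]$. Fix $w$ and $i$, and write $\rho=\rho_i(w)$ and $m=\inf_yp_w(y\mid x_i)$. Then $m\le1$ and $\rho\ge ms\ge m/2$. Also $p_w(\cdot\mid x_i)/q\le m\kappa e^{\omega/\tau}/n$. Therefore

$$
v_i(w)\le\frac{\kappa e^{\omega/\tau}}n\,m(\rho+1)\le\frac{3\kappa e^{\omega/\tau}}n\,\rho.
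$$

Now (8) gives $|\rho^{1/2}-\rho^{-1/2}|\le C\chi_n$. Hence $|\log\rho|\le2\log(1+C\chi_n)$, and so $|\mathrm{II}|\le C\tau\log(1+\chi_n)$.

**Part (ii).** If $\rho\ge1/2$, then $|\log\rho|\le2|\rho-1|$. If $\rho<1/2$, then $1\le4(\rho-1)^2$ and $\rho\ge se^{-\omega/\tau}$. In both cases,
$$\tau|\log\rho|\le2\tau|\rho-1|+4\big(\omega+\tau(\log\tfrac1s)_+\big)(\rho-1)^2.$$
Insert (8), average over $i$, and use $\frac1n\sum_i\sqrt{v_i(w)}\le\sqrt{V_w/n}$. This proves Theorem 1. ∎

**Corollary 1.** Repeat the proof of (i) with the constant function $q\equiv n$, without conditioning on the anchors. The $y_j$ are i.i.d. from $\mu$, so again $\mathbb ES_h=1$. Lemma 4 is uniform over $x\in\mathcal X$, so it applies at $x=x_i$ despite the dependence between $x_i$ and $y_i$. Now $s=1$ identically, and the argument goes through with $\kappa=1$ for every $n$. The bound on I is unchanged. ∎

### A.5 Bounding Rademacher Complexities

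Let $\mathcal N_r$ be the class of functions $R^{-1}\sigma(\theta^\top G(\cdot))$, where $\|\theta\|_2\le B_L$ and $G$ consists of the first $L-1$ layers of encoder $r$. These functions are bounded by $1$ in absolute value. The class is closed under multiplication by numbers in $[0,1]$.

**Lemma 5.** *We have $\Gamma(\mathcal N_r)\le3\sqrt L$ and $\Gamma(\{E_w(x,\cdot):w\in\mathcal W,x\in\mathcal X\})\le3R\sqrt L$.*

*Proof.* Consider scalar networks of depth $k$ with a linear output layer and a $1$-Lipschitz positive-homogeneous activation. Suppose that the Frobenius bounds on their layers have product $B$. Golowich et al. (2018, Theorem 1) prove that
$$\mathbb E\sup_f\sum_j\epsilon_jf(z_j)\le\big(1+\sqrt{2k\log2}\big)B\Big(\sum_j\|z_j\|_2^2\Big)^{1/2}.$$
The weights $a_j$ can be absorbed into the inputs, because $|a_j|f(z_j)=f(|a_j|z_j)$. Both classes consist of such networks with $k=L+1$. For the second class, the output layer is $E_1(x)^\top$, which has norm at most $1$. ∎

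**Lemma 6.** *As functions on $\mathcal X\times\mathcal Y$, the scores satisfy $\Gamma(\{E_w\})\le C\Lambda R\sqrt L$.*

*Proof.* Fix points $z_j=(x_j,y_j)$. We may assume that $a_j>0$ and $\|a\|_2=1$. Write $\|f\|_a^2=\sum_ja_j^2f(z_j)^2$.

Let $s_kB_L$ be the larger of the norms of the $k$-th rows of $W_{1,L}$ and $W_{2,L}$. Then $\sum_ks_k^2\le2$. The $k$-th coordinates of the two encoders are $Rs_kf_k$ and $Rs_kf'_k$, with $f_k\in\mathcal N_1$ and $f'_k\in\mathcal N_2$.

*The bound with $\sqrt{d_L}$.* Maurer's (2016) inequality states that $\mathbb E\sup\sum_j\epsilon_j\psi_j(u_j)\le\sqrt2K\,\mathbb E\sup\sum_{j,k}\epsilon_{jk}u_{jk}$ when each $\psi_j$ is $K$-Lipschitz in Euclidean norm. The inner product is $\sqrt2$-Lipschitz on the product of two unit balls. Hence

$$
\mathbb E\sup_w\sum_j\epsilon_ja_jE_w(z_j)\le2R\,\mathbb E\sup_w\sum_ks_k\sum_ja_j\big(\epsilon_{jk}f_k(x_j)+\epsilon'_{jk}f'_k(y_j)\big)\le CR\sqrt{d_LL}.
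$$

The last step uses Cauchy–Schwarz in $k$, Lemma 5 and (F3).

*The dimension-free bound.* Let $\Phi$ be either of the classes $\frac12(\mathcal N_1\pm\mathcal N_2)$. Then $|\phi|\le1$ for $\phi\in\Phi$, and $\Gamma(\Phi)\le3\sqrt L$. We claim that there is a random variable $Z\ge0$ with $\mathbb EZ\le C\sqrt L\log^{3/2}(eR)$ such that

$$
\sum_j\epsilon_ja_j\phi(z_j)^2\le Z\big(\|\phi\|_a+1/R\big)\qquad\text{for all }\phi\in\Phi.\tag{9}
$$

Let $K=\lceil\log_2R\rceil$. Put $t_{-1}=0$ and $t_l=2^{l-K}$ for $0\le l\le K$, and define
$$\psi_l(t)=\min\{t^2,t_l^2\}-\min\{t^2,t_{l-1}^2\},\qquad h_l(t)=t_l^2\exp\big(-8l(\tfrac12-|t|/t_l)_+\big).$$
Then $\sum_l\psi_l(t)=t^2$ on $[-1,1]$, and $h_l=t_l^2$ wherever $\psi_l\ne0$. It follows that $0\le\psi_l\le h_l$, and that almost everywhere $|\psi_l'|\le2h_l/t_l$ and $|h_l'|\le8lh_l/t_l$. Thus $\log h_l$ and $\log(h_l+\psi_l)$ are $8(l+1)/t_l$-Lipschitz.

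Write $\psi_l=(h_l+\psi_l)-h_l$. Apply Lemma 3 to the positive vectors with entries $a_j(h_l+\psi_l)(\phi(z_j))$. Apply it also, with signs reversed, to those with entries $a_jh_l(\phi(z_j))$. Together with (F1)–(F3), this gives variables $Z_l\ge0$ with $\mathbb EZ_l^2\le C(l+1)^2L$ and
$$\sum_j\epsilon_ja_j\psi_l(\phi(z_j))\le Z_l\,\|h_l\circ\phi\|_a/t_l\qquad\text{for all }\phi\in\Phi.$$
If $|t|\le t_l/4$, then $h_l(t)\le t_l^2e^{-2l}$. Since $t_0\le1/R$,
$$\sum_l\frac{h_l(t)^2}{t_l^2}\le\sum_{l:\,t_l<4|t|}t_l^2+\sum_lt_l^2e^{-4l}\le22t^2+\frac2{R^2}.$$
Cauchy–Schwarz in $l$ now proves (9) with $Z=5(\sum_lZ_l^2)^{1/2}$.

With $\phi_k=(f_k\pm f'_k)/2$, we have the pointwise bound $\frac14\|E_1\pm E_2\|_2^2=R^2\sum_ks_k^2\phi_k^2\le1$. In particular $\sum_ks_k^2\|\phi_k\|_a^2\le R^{-2}$. By (9) and Cauchy–Schwarz,
$$\frac14\sum_j\epsilon_ja_j\|E_1(x_j)\pm E_2(y_j)\|_2^2\le R^2Z\sum_ks_k^2\big(\|\phi_k\|_a+1/R\big)\le4RZ.$$
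The identity $E_w=\frac14\|E_1+E_2\|_2^2-\frac14\|E_1-E_2\|_2^2$ and (F1) finish the proof. ∎

**Lemma 7.** *Let $\Phi$ be a class on $\mathcal X\times\mathcal Y$ with values in $[-b,b]$, where $b\ge1$, and with $\Gamma(\Phi)\le\Gamma$. Put $A_i(\phi)=\log\int e^{\phi(x_i,y)}d\mu(y)$. Then*
$$\mathbb E\sup_\phi\sum_{i=1}^n\epsilon_iA_i(\phi)\le Cb\,\Gamma\sqrt n.$$

*Proof.* Let $p_{\phi,i}=e^{\phi(x_i,\cdot)-A_i(\phi)}$. Define a seminorm by $\|\psi\|_i^2=\sup_p\int\psi(x_i,\cdot)^2p\,d\mu$, where $p$ ranges over probability densities bounded by $e^{2b}$.

Along the segment from $\phi'$ to $\phi$, all densities $p_{\cdot,i}$ are bounded by $e^{2b}$. The derivative of $A_i$ along the segment is the mean of $\phi-\phi'$ under these densities. The derivative of the mean of any bounded function is its covariance with $\phi-\phi'$. Therefore

$$
\begin{gathered}
|A_i(\phi)-A_i(\phi')|\le\|\phi-\phi'\|_i,\qquad \|p_{\phi,i}-p_{\phi',i}\|_{L^1(\mu)}\le\|\phi-\phi'\|_i,\\
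\Big|A_i(\phi)-A_i(\phi')-\int(\phi-\phi')(x_i,\cdot)\,p_{\phi',i}\,d\mu\Big|\le\tfrac12\|\phi-\phi'\|_i^2.
\end{gathered}\tag{10}
$$

For each integer $k\ge k_0=-\lfloor\log_2b\rfloor$, apply Lemma 2 with
$$\pi=\frac1n\sum_i\delta_{x_i}\otimes\mu,\qquad\gamma=2^{-k},\qquad\eta=\Big(\frac{\gamma}{2b}\Big)^4e^{-2b}.$$
This gives $N_k$ cells, with $\log N_k\le C\Gamma^24^k(b+|k|)^{3/2}$. Let $\phi^k$ be a fixed representative of the cell of $\phi$. If $|\psi|\le2b$, Jensen's inequality gives $\|\psi\|_i^4\le\gamma^4+(2b)^4e^{2b}\mu(|\psi(x_i,\cdot)|>\gamma)$. Hence

$$
\sum_i\|\phi-\phi^k\|_i^4\le2n\,2^{-4k}.\tag{11}
$$

We approximate $A$ by constants at coarse scales and by tangents at fine scales. Put $T^{k_0-1}=0$, and for $k\ge k_0$ put
$$T_i^k(\phi)=A_i(\phi^k)+\mathbf 1_{k\ge0}\int(\phi-\phi^k)(x_i,\cdot)\,p_{\phi^k,i}\,d\mu.$$
Let $r_k=\min\{2^{-k},4^{-k}\}$. By (10), (11) and $|A_i|\le b$, we have $\|A-T^k\|_2\le Cr_k\sqrt n$ for all $k\ge k_0-1$. Thus $A=\sum_{k\ge k_0}(T^k-T^{k-1})$ uniformly in $\phi$, and the $k$-th increment has norm at most $Cr_k\sqrt n$.

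Fix the pair of representatives that defines the $k$-th increment. For $k<0$, the increment is then a fixed vector, and its Rademacher average is zero. For $k\ge0$, it is a fixed vector plus $(\int\phi(x_i,\cdot)\zeta_i\,d\mu)_i$, where the functions $\zeta_i$ are fixed. By (10) and (11), the numbers $a_i=\|\zeta_i\|_{L^1(\mu)}$ satisfy $\|a\|_2\le C2^{-k}\sqrt n$.

Draw independent points $y_i'$ with densities $|\zeta_i|/a_i$, omitting indices with $a_i=0$. By Jensen's inequality, the Rademacher average of the increment is at most
$$\mathbb E\sup_\phi\sum_i\epsilon_ia_i\operatorname{sign}(\zeta_i(y_i'))\,\phi(x_i,y_i')\le\Gamma\|a\|_2.$$
Applying (F3) over the pairs of representatives and summing over $k$ gives

$$
\mathbb E\sup_\phi\langle\epsilon,A(\phi)\rangle\le C\Gamma\sqrt n\Big(\sum_{k\ge0}2^{-k}+\sum_{k\ge k_0}r_k2^k(b+|k|)^{3/4}\Big)\le C\Gamma\sqrt n\,b^{3/4}\log(2b).
$$

This is at most $Cb\Gamma\sqrt n$. ∎

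## B Proof of Theorem 2

We use the classical fooling-function argument from numerical integration: two scores agree on the sample but have different risks. Put

$$
\chi=\frac R\tau\sqrt{\frac{\kappa e^{1/\tau}}n},\qquad\gamma=\min\Big\{\frac12,\ \tau\log\big(1+\tfrac\chi4\big)\Big\},\qquad\vartheta=e^{-(1-\gamma)/\tau}\le e^{-2}.
$$

For $u=\gamma/\tau$ we have $ue^{u/2}\le e^u-1\le\chi/4$. Squaring and rearranging gives

$$
16\gamma^2n\vartheta/\kappa\le R^2.\tag{12}
$$

**The instance.** Let $a,e_0,\dots,e_{2n}$ be an orthonormal basis of $\mathbb R^{2n+2}$, and let $\varrho>0$ be small. Choose disjoint balls $\mathcal Y_0,\dots,\mathcal Y_{2n}$ inside the unit ball as follows.

- The ball $\mathcal Y_0$ lies within distance $\varrho$ of $a$.
- For $k\ge1$, the ball $\mathcal Y_k$ lies within distance $\varrho$ of $(e_0+e_k)/\sqrt2$ and inside $\{a^\top y<0\}$.
- The normalized volumes are $\mu(\mathcal Y_0)=1-\vartheta$ and $\mu(\mathcal Y_k)=\vartheta/(2n)$ for $k\ge1$.

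Let $\mathcal Y$ be their union and $\mathcal X=\{1\}$. Take $c_1=c_2=1$, $B_1=R$ and $B_l=1$ for $l>1$. Let $\mathcal W$ contain all networks with layer widths $d_L$ that satisfy Assumption 1. Using one neuron per layer, $\mathcal W$ realizes every score $\sigma(\theta^\top y)$ that has $\|\theta\|_2\le R$ and is at most $1$ on $\mathcal Y$.

Let $p(y\mid x)=e^{t\sigma(a^\top y)/\tau}/Z_t$, where $t\ge0$ is chosen so that the normalizer $Z_t$ equals $\kappa$. Then $p\ge1/\kappa$, with equality outside $\mathcal Y_0$. For small $\varrho$,
$$Z_1\ge(1-e^{-2})e^{(1-\varrho)/\tau}\ge e^{1/\tau}/2.$$
Thus $\kappa\le e^{1/\tau}/2$ implies $t\le1$, in which case the model is well specified. If $\kappa=1$, then $t=0$ and $y$ has law $\mu$.

**The two scores.** Let $J$ be the set of $k\ge1$ for which $\mathcal Y_k$ contains a sample point. Always $|J|\le n$. By Markov's inequality, $|J|\le4n\vartheta/\kappa$ with probability at least $3/4$. On this event, define
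$$\theta_0=\sqrt2(1-\gamma)e_0,\qquad\theta_1=\sqrt2\Big(e_0-\gamma\sum_{k\in J}e_k\Big).$$
By (12), both vectors have squared norm at most $2+R^2/2\le R^2$. The scores $\sigma(\theta_r^\top y)/(1+R\varrho)$, for $r=0,1$, are therefore realized in $\mathcal W$. They lie within $2R\varrho$ in sup norm of the step functions
$$f_0=(1-\gamma)\mathbf 1_{\mathcal Y\setminus\mathcal Y_0},\qquad f_1=f_0+\gamma\mathbf 1_U,\qquad U=\bigcup_{k\ge1,\ k\notin J}\mathcal Y_k.$$

**Comparing the risks.** The functions $f_0$ and $f_1$ agree on the sample, so their empirical risks agree for every $\tilde q$. Put $\varphi=\mu(U)/\vartheta\ge1/2$. The model with score $f_0$ gives $U$ mass $\varphi/(2-\vartheta)$. The data law gives it mass $\varphi\vartheta/\kappa$. By Jensen's inequality,

$$
\mathcal L(f_1)-\mathcal L(f_0)=-\frac{\gamma\varphi\vartheta}\kappa+\tau\log\int e^{\gamma\mathbf 1_U/\tau}p_{f_0}\,d\mu\ge\gamma\varphi\Big(\frac12-e^{-2}\Big)\ge0.18\,\gamma.
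$$

Both risks are $2$-Lipschitz in the sup norm of the score, whatever $\tilde q$ is. Hence, for every $\tilde q$, one of the two networks has error at least $0.09\gamma-8R\varrho$. This is at least $\gamma/12$ when $\varrho$ is small enough, which proves (4). ∎

## C Proof of Theorem 3

We first prove a deterministic stability bound for matrix scaling. It compares each row residual with a weight $k_i$ that has two terms. Their product will control the variance of that residual, which is why no power of $\kappa$ is lost. Write $|a|=\sum_ja_j$ for a positive vector $a$, and $\operatorname{osc}z=\max z-\min z$.

**Lemma 8.** *Let $P$ be an $n\times n$ matrix with column sums $1$, and suppose that $P_{ij}\ge\alpha_ia_j$ for positive vectors $\alpha,a$. Put*
$$r_i=\sum_jP_{ij}-1,\qquad k_i=\alpha_i|a|+|\alpha|\sum_jP_{ij}a_j.$$
*Suppose that $|r_i|\le\eta k_i$ for all $i$, where $\eta\le1/18$. If $(P_{ij}e^{u_j-z_i})$ is doubly stochastic, then $\operatorname{osc}u\le18\eta$.*

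*Proof.* Let $z^+=\max z$, $z^-=\min z$ and $\Delta=z^+-z^-$. The column and row constraints read

$$
e^{-u_j}=\sum_lP_{lj}e^{-z_l},\qquad r_i=\sum_jP_{ij}(1-e^{u_j-z_i}).\tag{13}
$$

The first shows that $u_j\in[z^-,z^+]$, so it suffices to bound $\Delta$. Assume $\Delta>0$ and put $b=(1-e^{-\Delta})/\Delta\le1$. Then $(1-e^{-t})/t\ge b$ for $0<|t|\le\Delta$. Define the weighted means $\bar z=\sum_i\alpha_iz_i/|\alpha|$ and $\bar u=\sum_ja_ju_j/|a|$.

*The two means are close.* By (13),
$$\sum_ir_iz_i=\sum_{i,j}P_{ij}(1-e^{u_j-z_i})(z_i-u_j)\ge b\sum_{i,j}\alpha_ia_j(z_i-u_j)^2\ge b|\alpha||a|(\bar z-\bar u)^2.$$
Since $\sum_ir_i=0$ and $\sum_ik_i=2|\alpha||a|$, the left side is at most $\eta\Delta|\alpha||a|$. Hence $|\bar z-\bar u|\le\sqrt{\eta\Delta/b}$.

*The maximum.* Choose $i$ with $z_i=z^+$. Then $r_i\ge b\sum_jP_{ij}(z^+-u_j)$. Using $P_{ij}\ge\alpha_ia_j$ gives a first bound,
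$$r_i\ge b\,\alpha_i|a|(z^+-\bar u).$$
Jensen's inequality in (13) gives $z^+-u_j\ge\sum_lP_{lj}(z^+-z_l)\ge a_j|\alpha|(z^+-\bar z)$. This yields a second bound,
$$r_i\ge b\,|\alpha|\sum_jP_{ij}a_j\,(z^+-\bar z).$$
Adding the two and using $r_i\le\eta k_i$ gives $z^+\le\max\{\bar u,\bar z\}+2\eta/b$.

*The minimum.* Choose $i$ with $z_i=z^-$. Then $-r_i\ge\sum_jP_{ij}(u_j-z^-)\ge\alpha_i|a|(\bar u-z^-)$. Moreover,
$$u_j-z^-\ge1-e^{z^--u_j}=\sum_lP_{lj}(1-e^{z^--z_l})\ge b\,a_j|\alpha|(\bar z-z^-).$$
Adding the two resulting bounds on $-r_i$ gives $z^-\ge\min\{\bar u,\bar z\}-2\eta/b$.

Altogether,
$$\Delta\le\frac{4\eta}b+\sqrt{\frac{\eta\Delta}b}\le\frac{9\eta}{2b}+\frac\Delta2.$$
So $1-e^{-\Delta}=b\Delta\le9\eta\le1/2$, which implies $\Delta\le18\eta$. ∎

**The random event.** Condition on the anchors, and set
$$P_{ij}=p(y_j\mid x_i)/q^{(j)},\qquad a_j=1/q^{(j)},\qquad\alpha_i=\inf_yp(y\mid x_i)\ge1/\kappa.$$
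The columns of $P$ sum to $1$, and $\alpha_ia_j\le P_{ij}\le e^{\omega/\tau}\alpha_ia_j$. Also $|a|=s$ and $r_i=\rho_i(w_*)-1$.

We may assume $\chi_n\le c$, since otherwise there is nothing to prove. Then $n\ge\kappa\ell/c^2$. For small $c$, each of the following holds with probability at least $1-\delta/4$:

- the conclusion of Theorem 1(i);
- inequality (8);
- the conclusion of Lemma 4 for the class $\{h^2:h\in\mathcal H\}$, with $\mathcal H$ as in Section A.4;
- the Chernoff bound $|s-1|\le C\sqrt{\kappa\ell/n}\le C\chi_n\le1/2$.

We work on their intersection, which does not depend on $E'$. There $|\alpha||a|\ge n/(2\kappa)$ and $k_i\ge1/(2\kappa)$.

**The residuals.** The function $h_i=p(\cdot\mid x_i)/q$ is bounded by $M_i=e^{\omega/\tau}\alpha_i/|\alpha|$. Write $Q_i=\sum_jP_{ij}^2$, so that $v_i:=v_i(w_*)=Q_i+\mathbb EQ_i$. Lemma 4 for $h_i^2$ gives $|Q_i-\mathbb EQ_i|\le C\lambda M_i\sqrt{v_i}$. Hence $\sqrt{v_i}\le\sqrt{2Q_i}+C\lambda M_i$, and (8) gives
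$$|r_i|\le C\lambda\sqrt{Q_i}+C\lambda^2M_i.$$
The product of the two terms of $k_i$ is at most $k_i^2/4$. Therefore
$$Q_i\le e^{\omega/\tau}\alpha_i\sum_jP_{ij}a_j\le\frac{e^{\omega/\tau}k_i^2}{4|\alpha||a|},\qquad M_i\le\frac{e^{\omega/\tau}k_i}{|\alpha||a|}.$$
It follows that $|r_i|\le C(\chi_n+\chi_n^2)k_i\le C\chi_nk_i$.

**Scaling.** Define
$$P'_{ij}=P_{ij}\,e^{(E'-E_{w_*})(x_i,y_j)/\tau}/m_j,$$
where $m_j\in[e^{-\xi/\tau},e^{\xi/\tau}]$ makes each column sum to $1$. Every ratio $P'_{ij}/P_{ij}$ lies in $[e^{-2\xi/\tau},e^{2\xi/\tau}]$. Since $\xi/\tau\le c$, we have $P'\ge P/2$.

So $P'$ satisfies the entrywise hypothesis of Lemma 8 with the vectors $\alpha/2$ and $a$, and its weights satisfy $k'_i\ge k_i/4$. Its row residuals satisfy
$$|r'_i|\le2|r_i|+4\xi/\tau\le C(\chi_n+\kappa\xi/\tau)\,k'_i.$$

Equation (5) says that normalizing the rows of $(e^{E'(x_i,y_j)/\tau}/\bar q^{(j)})$ gives a doubly stochastic matrix. This matrix has the form $(P'_{ij}e^{u_j-z_i})$, with $u_j=\log(m_jq^{(j)}/\bar q^{(j)})$. For small $c$, Lemma 8 yields
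$$\operatorname{osc}\log(q/\bar q)\le\operatorname{osc}u+2\xi/\tau\le C(\chi_n+\kappa\xi/\tau).$$

Finally, the normalization reads $\sum_ja_j\,q^{(j)}/\bar q^{(j)}=1$. Thus $-\log s$ lies between the smallest and largest entries of $\log(q/\bar q)$. Since $|\log s|\le C\chi_n$, the first claim of Theorem 3 follows. The second follows from the first together with (2) and (3). ∎
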